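# Two Layers Suffice: Hybrid Sequence Models for Worst-Case Graph Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid sequence models combine attention with recurrence. For graph connectivity, their known advantage over pure models is confined to specially structured inputs, and on arbitrary edge lists the best constructions of strongly sublinear width use logarithmically many layers. We show that the advantage holds in the worst case. One attention layer followed by one recurrent layer, with random features and width $N^{1/2+o(1)}$, decides connectivity of every graph with $N$ edges, in any edge order and without extra tokens. Without randomness, depth $O(1/\epsilon)$ and width $O(N^{1/2+\epsilon})$ suffice. At these widths, recurrent models need polynomial depth, and Transformers need depth $\Omega(\log N)$ under the one-versus-two cycle conjecture. On the factored graphs of Behrouz et al. (2024), we reduce the depth from logarithmic to constant at the same width. The two-layer model uses attention to replay the edge list, and uses recurrence to run many long-range random walks over the replay.

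## 1 Introduction

A graph can be written as a list of edges and handed to a sequence model. Connectivity is a standard test of such models, because a single edge can change the answer and the relevant paths can be long. The two pure architectures are well understood on this task. Transformers solve it on $N$ edges with depth $O(\log N)$ and width $O(N^\epsilon)$. Under a standard conjecture in parallel computation, this depth is necessary at every width $O(N^{1-\epsilon})$ (Sanford et al., 2024). Recurrent models are limited by the size of their state.

Behrouz et al. (2024, Theorem 9 and Appendix E.3) showed that a hybrid can improve on both. Their inputs are *factored graphs*, in which each potential edge of an $n$-node kernel is replaced by a gadget whose edges are listed in a local order. A recurrent layer reads off the kernel, and $O(\log n)$ attention layers of width $O(n^\epsilon)$ decide its connectivity. This result needs a special edge order, its depth still grows with the graph, and it is compared only with known Transformer constructions. For worst-case inputs, that paper regards Transformers as the best choice.

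We prove a hybrid advantage on all inputs and at constant depth. The key change is to place attention *before* recurrence. Attention can copy the input many times, so that a single recurrent scan acts as a multi-pass streaming algorithm.

**Contributions and Roadmap.** In §2, we fix the model and describe this replay. In §3.1, we give the main result, a two-layer hybrid of width $N^{1/2+o(1)}$ for all graphs. In §3.2, we give a deterministic hybrid of constant depth, which also improves the theorem of Behrouz et al. on its own inputs. In §3.3, we compare with pure models and with the opposite layer order. Appendix A states the results we cite, Appendix B discusses related work, and Appendices C and D contain the proofs.

## 2 Encoding Graphs as Streams: A Replay Model

### 2.1 Tokens and Layers

A graph on the node set $[n]$ is given as $N$ edge tokens at positions $0,\dots,N-1$, in arbitrary order. Loops and repeated edges are allowed. We assume $n\le 2N$, since otherwise some node is isolated. A model may depend on $n$ and $N$, and its answer is read from the last token.

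We follow the conventions of Sanford et al. (2024) and Behrouz et al. (2024). Each coordinate is a *word* of $O(\log N)$ bits. Token-wise maps are unrestricted and may depend on the position. An *attention layer* is non-causal softmax attention with a residual connection. A *recurrent layer* computes
$$h_t=f(h_{t-1},x_t),\qquad o_t=g(h_t,x_t)$$
for unrestricted $f$ and $g$. All maps in our constructions are explicit and computable in polynomial time.

A model has *width* $m$ if its hidden states have at most $m$ coordinates and its embedding dimension times its number of heads per layer is at most $m$. It uses *random features* if some coordinates of each input token are independent uniform words (cf. Sato et al., 2021). These coordinates count toward the width. Logarithms are base two, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

### 2.2 Replay

**Lemma 1 (Replay).** *Suppose a list of $M$ edges is stored in order, $\rho$ per token, in an initial segment of the $N$ tokens. Cut it into $J=\lceil M/b\rceil$ blocks of length $b$, where $\rho$ divides $b$ and the last block may be shorter. One attention head of dimension $O(b)$, with scores depending only on positions, gives block $t \bmod J$ to every token $t$.*

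A subsequent recurrent layer sees $\lfloor N/J\rfloor$ consecutive copies of the list. With $O(s)$ state coordinates, it can therefore run any streaming algorithm that uses $s$ words and that many passes. For the input list itself and $b\le N$, it gets at least $\lfloor b/2\rfloor$ passes.

## 3 Hybrid Models on Arbitrary Graphs

### 3.1 Connectivity in Two Layers

**Theorem 1.** *There is a hybrid with random features, consisting of one single-head attention layer followed by one recurrent layer, that has width*
$$\sqrt N\cdot 2^{O(\sqrt{\log N\log\log N})}=N^{1/2+o(1)}$$
*and decides connectivity of every input with probability at least $1-1/N$.*

By Lemma 1, we need a streaming algorithm whose memory and number of passes are both close to $\sqrt N$. We sample about $\sqrt N$ landmarks and merge them along random walks, following Broder et al. (1994). Ordinary walks are too slow: on a cycle, they need about $N$ steps to reach the next landmark.

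Our walk chooses a power of two $k$ with probability $1/k$ and proposes a jump to one of the $k$ nodes nearest to its position. It accepts if its position is also among the $k$ nodes nearest to the target. A step has logarithmic expected cost. The main lemma shows that, in every graph of maximum degree three, this walk has effective resistance $N^{o(1)}$ between a node and each of its $\sqrt N$ nearest nodes.

**Takeaway.** A hybrid can decide connectivity in two layers without help from the edge order.

### 3.2 Connectivity without Randomness

**Theorem 2.** *For every fixed $\epsilon\in(0,1)$, there is a deterministic hybrid of depth $O(1/\epsilon)$ and width*
$$O\!\left(n^{\epsilon}\left(1+n/\sqrt N\right)\right)$$
*that decides connectivity of every input. The width is always $O(N^{1/2+\epsilon})$, and it is $O(n^\epsilon)$ when $N\ge n^2$.*

A factored graph with an $n$-node kernel has at least $n^2$ tokens (Appendix A), so the second case applies to its kernel.

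**Corollary 1.** *Connectivity of $\kappa$-local $(n,n')$-factored graphs is decided by one recurrent layer with state $O(\kappa)$, followed by $O(1/\epsilon)$ attention and recurrent layers of width $O(n^\epsilon)$.*

Behrouz et al. use the same widths and $O(\log n)$ layers.

**Takeaway.** Alternating the two layer types a constant number of times gives exact answers on all inputs.

### 3.3 Choosing the Layers and Their Order

**Theorem 3.** *For every large $N$ there is an $n\le N$ with the following property. Consider a model of depth $L$ and width $m$, possibly with random features, that decides connectivity of every input with probability at least $2/3$. Its recurrent layers may scan in either direction.*

*(a) If all layers are recurrent, except possibly the last, then $Lm=\tilde\Omega(N)$.*

*(b) If the first layer replays the input as in Lemma 1, with $b\le m$, and all other layers are recurrent, then $Lm^2=\tilde\Omega(N)$.*

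The proof adapts the standard set-disjointness argument for graph streams. Together with the Transformer bound of Sanford et al., it gives this comparison on worst-case inputs.

| Model | Depth | Width | Source |
|---|---|---|---|
| Recurrent | $O(1)$ | needs $\tilde\Omega(N)$ | Theorem 3(a) |
| Recurrent, then attention | $2$ | needs $\tilde\Omega(N)$ | Theorem 3(a) |
| Transformer | $o(\log N)$ | $O(N^{1-\epsilon})$ is insufficient | conditional, Appendix A |
| **Attention, then recurrent** | $2$ | $N^{1/2+o(1)}$ suffices | Theorem 1 |
| **Deterministic hybrid** | $O(1/\epsilon)$ | $O(N^{1/2+\epsilon})$ suffices | Theorem 2 |

**Takeaway.** Swapping the two layers changes the required width almost quadratically. Among two-layer models built on replay, the exponent $1/2$ is optimal.

## 4 Conclusion

Hybrids decide connectivity of all graphs at constant depth and strongly sublinear width. Recurrent models cannot do this, and Transformers cannot unless the one-versus-two cycle conjecture fails. Only this last comparison is conditional.

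Our constructions use general nonlinear recurrences, as does the theorem we improve. We make no claim for linear layers such as Mamba. We also leave open whether Theorem 1 can be derandomized at depth two, and whether some other constant-depth hybrid has width $N^{1/2-\Omega(1)}$.

## A Backgrounds

**Transformers and parallel computation.** The one-versus-two cycle conjecture concerns Massively Parallel Computation (MPC) with polynomially many machines, each holding $O(N^\delta)$ words for a fixed $\delta<1$. It asserts that distinguishing one undirected $N$-cycle from two $N/2$-cycles takes $\Omega(\log N)$ rounds.

Sanford et al. (2024, Theorem 3.4) simulate a Transformer of depth $L$ and width $O(N^\delta)$ in $O(L)$ rounds, using $O(N^2)$ machines with $O(N^{\delta'})$ words each, for any fixed $\delta'\in(\delta,1)$. The conjecture therefore forces $L=\Omega(\log N)$. For Transformers with random features, the machines draw the features, and one uses the conjecture for randomized protocols.

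**Factored graphs.** A $\kappa$-local $(n,n')$-factored graph (Behrouz et al., 2024, Appendix E.3) has a kernel whose nodes we name $1,\dots,n$. For each ordered pair of kernel nodes, it has a gadget of $n'$ consecutive edges on that pair and on private nodes. The gadget is connected if the pair is a kernel edge. Otherwise it has two components, which separate the pair. Within a gadget, edges that share a node are at most $\kappa$ positions apart.

The graph is connected exactly when its kernel is. By Theorem 4 of that paper, as applied in its Appendix E.3, a recurrent layer with state $O(\kappa)$ determines at the end of each gadget whether it represents a kernel edge.

**Communication.** Deciding whether two subsets of $[u]$ are disjoint takes $\Omega(u)$ bits, with public coins and any fixed error below $1/2$ (Kalyanasundaram and Schnitger, 1992). Two $O(N)$-bit integers can be compared with error $N^{-3}$ using $\operatorname{polylog}N$ bits (Kushilevitz and Nisan, 1997).

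**Concentration.** For independent $Y_i\in[0,W]$ and $\ell>0$,
$$\Pr\Big[\sum_iY_i>2\sum_i\mathbb EY_i+\ell W\Big]\le e^{-\ell}.\tag{1}$$
This follows from Markov's inequality for $\exp(\sum_iY_i/W)$ and the bound $e^y\le1+2y$ on $[0,1]$.

## B Related Work

**Hybrid Sequence Models.** Merrill et al. (2026a) separate hybrids from both pure architectures on state-based recall, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. They also show that padded hybrids capture $\mathsf{NC}^1$. Cooper et al. (2026) prove separations in size and working memory, and Steifer (2026) proves one at constant precision. Ye et al. (2026) and Eitan et al. (2026) show limits of hybrids on function composition. None of these results gives a model for worst-case connectivity.

**Sequence Models for Connectivity.** Yehudai et al. (2025) obtain constant-depth Transformers for several graph tasks at linear width. Merrill et al. (2026b) solve *sorted deterministic* connectivity with one nonlinear recurrent layer, and reduce unsorted instances to it by a polynomial blow-up of the input. Repeating a prompt to help a recurrent model was studied by Arora et al. (2024). In our models, attention produces the repetitions within the original sequence length.

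**Space-Bounded Graph Algorithms.** Merging landmarks along walks is due to Broder et al. (1994). On sparse graphs, their method and its refinement by Kosowski (2013) use $s$ landmarks and walks of length $\tilde O((N/s)^2)$. Balancing these two quantities gives $N^{2/3}$. Jump probabilities based on neighborhood sizes appear in Kleinberg (2001), and Guinard and Korman (2020) study walks with several step lengths on the cycle.

We also borrow two-level breadth-first search (Munagala and Ranade, 1999), random delays (Leighton et al., 1994), and a test for small components (Goldreich and Ron, 2002). The contraction in Theorem 2 follows the pattern of Barnes and Ruzzo (1991), Andoni et al. (2018), and the adaptive MPC algorithm of Behnezhad et al. (2019). The use of disjointness for graph streams goes back to Henzinger et al. (1998).

## C Proofs of Theoretical Results

### C.1 Replay and Lookup

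Give each token $j$ an integer key $c_j$ and an integer value vector, and give each token $t$ an integer query $a_t$. Let all entries have magnitude $N^{O(1)}$. Use the inner-product score
$$\beta(2a_tc_j-c_j^2)=\beta a_t^2-\beta(a_t-c_j)^2.$$
A key that is not closest to $a_t$ scores at least $\beta$ below the maximum. With $\beta=O(\log N)$ large enough, the head returns the average value over the closest keys, up to any desired inverse-polynomial error.

*Proof of Lemma 1.* A token's key is the index of the block containing its edges, or $-1$ if it holds none. Its value has $b$ slots, with its edges in their places and zeros elsewhere. Token $t$ queries $t\bmod J$. It multiplies the result by the known number of tokens in that block and rounds. ∎

We also need *lookup*: token $t$ retrieves the value of the first token with $c_j=a_t$, or learns that none exists. Use the key $3Nc_j+j$ and the query $3Na_t$, and include $c_j$ in the value. The closest key is unique, because a tie between positions $j\ne j'$ would make $j-j'$ or $j+j'$ divisible by $3N$. If any token matches, the closest key belongs to the first match.

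### C.2 A Walk with Small Resistance

We first reduce the degree. Let $\Gamma$ have one node for each of the $2N$ half-edges of the input graph $G$. Join the two halves of each edge. Also join each half-edge to the next half-edge in input order that has the same endpoint. Then $\Gamma$ has maximum degree three. If every node of $G$ occurs in some edge, then $G$ is connected exactly when $\Gamma$ is.

Assume $N$ is large, and let $K$ be the power of two in $[\sqrt N,2\sqrt N)$. Write $d$ for distance in $\Gamma$ and $B(x,r)$ for the closed ball. Order the component of $x$ by distance from $x$, breaking ties by index. Let $A_k(x)$ be its first $k$ nodes, or the whole component if that is smaller. We use three immediate facts.

- **(F1)** If $|B(x,r)|\le k$, then $B(x,r)\subseteq A_k(x)$.
- **(F2)** If $d(x,y)=r<\infty$ and $y\notin A_k(x)$, then $|A_k(x)|=k$ and $A_k(x)\subseteq B(x,r)$.
- **(F3)** If $y\in A_k(x)$ and $d(x,y)=r\ge1$, then $r<k$ and $|B(x,r-1)|\le k$.

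**Definition 1.** *One step of the walk from $x$ is as follows. Choose the scale $k\in\{2,4,\dots,K\}$ with probability $1/k$, and stay at $x$ with the remaining probability $1/K$. Choose $i\in[k]$ uniformly. If $A_k(x)$ has an $i$-th node $y$ and $x\in A_k(y)$, move to $y$. Otherwise stay.*

For $x\ne y$, the transition probability is
$$P(x,y)=\sum_{k\in\{2,4,\dots,K\}}k^{-2}\,\mathbf 1[y\in A_k(x)\text{ and }x\in A_k(y)].$$
Thus $P$ is symmetric. For a real function $f$ on the nodes, define its energy
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}P(x,y)\,(f(x)-f(y))^2 .$$

**Lemma 2.** *There is a positive integer $R=2^{O(\sqrt{\log K\log\log K})}$, depending only on $K$, such that for all $f$, all $x$ and all $y\in A_K(x)$,*
$$(f(x)-f(y))^2\le R\,\mathcal E(f).$$

*Proof.* By homogeneity, it suffices to bound the left side when $\mathcal E(f)\le1$. By (F1), adjacent nodes lie in each other's sets $A_4$. Their transition probability is thus at least $1/16$, so $f$ changes by at most $4$ across an edge.

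For a power of two $k\le K$, let
$$D(k)=\max\{|f(x)-f(y)|:\ y\in A_k(x)\},$$
where the maximum is over both $x$ and $y$. Then $D(1)=0$. Fix a power of two $\lambda\ge2$. For $k\ge2$, put $k'=\max(1,k/\lambda)$.

*Claim. If $d(u,v)=r\ge1$ and $|B(u,5r)|\le k$, then $|f(u)-f(v)|\le2D(k')+2\lambda$.*

This is clear if $v\in A_{k'}(u)$ or $u\in A_{k'}(v)$. Otherwise, by (F2), the sets $A_{k'}(u)\subseteq B(u,r)$ and $A_{k'}(v)\subseteq B(v,r)$ each have $k'$ nodes. Take $a$ in the first set and $b$ in the second. Then $d(a,b)\le3r$, and both $B(a,3r)$ and $B(b,3r)$ lie in $B(u,5r)$. By (F1), $b\in A_k(a)$ and $a\in A_k(b)$. Hence $P(a,b)\ge k^{-2}$ whenever $a\ne b$, and
$$\sum_{a\in A_{k'}(u)}\ \sum_{b\in A_{k'}(v)}(f(a)-f(b))^2\le2k^2 .$$
Some pair therefore has $|f(a)-f(b)|\le\sqrt2\,k/k'\le2\lambda$. The triangle inequality along $u,a,b,v$ proves the claim.

Now let $y\in A_k(x)$ with $\Delta=d(x,y)\ge1$. Travel from $x$ to $y$ along a shortest path. At a node $u$ of this path, call $g=\Delta-1-d(x,u)$ the *slack*. While $g\ge5$, advance by $r=\lfloor g/5\rfloor\ge g/9$ edges. Since $B(u,5r)\subseteq B(x,\Delta-1)$, fact (F3) shows that the claim applies to this move.

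The slack starts below $k$, and each move multiplies it by at most $8/9$. So there are at most $6\log k$ moves, after which at most five edges remain. Therefore
$$D(k)\le6\log K\,\big(2D(k')+2\lambda\big)+20\le c\,\big(D(k')+\lambda\big),\qquad c=22\log K.$$
Iterating $h=\lceil\log K/\log\lambda\rceil$ times gives $D(K)\le2\lambda c^h$. Take $\log\lambda=\lceil\sqrt{\log K\log\log K}\rceil$ and $R=(2\lambda c^h)^2$. ∎

### C.3 Reaching and Merging Landmarks

**Lemma 3.** *Let $\Gamma$ be connected. From any start, the first $K$ positions of the walk contain at least $K/(64R)$ distinct nodes with probability at least $1/2$.*

*Proof.* Fix $x$. Put $\theta=1-1/K$ and $f(y)=\sum_{i\ge0}\theta^iP^i(x,y)$. By symmetry, $(I-\theta P)f$ is the indicator of $x$. Hence
$$f(x)=\theta\,\mathcal E(f)+(1-\theta)\|f\|_2^2\ge\mathcal E(f)/2.$$
The values of $f$ sum to $K$ and $|A_K(x)|=K$, so $f(y)\le1$ for some $y\in A_K(x)$. By Lemma 2,
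$$f(x)\le1+\sqrt{2Rf(x)}\le1+R+f(x)/2.$$
Thus $f(x)\le4R$. Since $\theta^i\ge1/4$ for $i<K$, we get $\sum_{i<K}P^i(x,x)\le16R$ for every $x$.

Let $Z$ count the ordered pairs of times in $\{0,\dots,K-1\}$, equal times included, at which the walk is at the same node. The Markov property gives $\mathbb EZ\le32KR$. So $Z\le64KR$ with probability at least $1/2$. By Cauchy–Schwarz, the number of distinct nodes is at least $K^2/Z$. ∎

Given a set $S$ of landmarks, an *excursion* is a walk that starts in $S$ and stops on its first visit to $S$ at a positive time.

**Lemma 4.** *Let $\Gamma$ be connected, and let $S$ meet every set $A_K(x)$. For every nonempty $T\subsetneq S$,*
$$\sum_{a\in T}\Pr[\text{an excursion from }a\text{ ends in }S\setminus T]\ge\frac1{9R}.$$

*Proof.* Let $f(x)$ be the probability that the first landmark visited from $x$, counting time zero, lies in $T$. Then $f=1$ on $T$, $f=0$ on $S\setminus T$, and $f=Pf$ outside $S$. Hence $\mathcal E(f)=\sum_{a\in T}(1-Pf(a))$, which is the sum in the statement.

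For each $x$, choose $\pi(x)\in S\cap A_K(x)$, with $\pi(a)=a$ on $S$. Since $\Gamma$ is connected, some edge $uv$ has $\pi(u)\in T$ and $\pi(v)\notin T$. Lemma 2 applies to each consecutive pair in $\pi(u),u,v,\pi(v)$. This gives $1\le3\sqrt{R\,\mathcal E(f)}$. ∎

### C.4 Proof of Theorem 1

Let $\ell=\lceil C\log N\rceil$ for a large constant $C$. Each failure probability below is at most $N^{O(1)}\cdot0.7^\ell$, with the implied constant independent of $C$. Their sum is therefore at most $1/(2N)$.

**Algorithm.**

1. Reject if some node of $G$ occurs in no edge.
2. For each $k\in\{2,4,\dots,K\}$, sample $(K/k)\lceil4N\ell/K\rceil$ uniform nodes $x$ of $\Gamma$. Reject if any has $|A_k(x)|<k$.
3. Let $S$ be the set formed by $q=\lceil128R\ell N/K\rceil$ uniform samples from $\Gamma$. Put each landmark in its own class.
4. Run $\ell$ batches of excursions, with $9R$ excursions from each landmark in each batch. Merge the classes of the two ends of each excursion. Discard any excursion that has not ended after $K\ell$ steps.
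5. Accept if exactly one class remains.

All random choices are independent.

**Correctness.** After step 1, it suffices to decide whether $\Gamma$ is connected. A fixed set of at least $K/(64R)$ nodes is missed by $S$ with probability at most $e^{-\ell}$. We may thus assume that $S$ meets every $A_K(x)$ of size $K$.

Suppose $\Gamma$ is disconnected. If some component has fewer than $K$ nodes, its size lies in $[k/2,k)$ for one of the scales $k$. Step 2 then rejects, except with probability $e^{-\ell}$. Otherwise every component contains a landmark. Excursions stay inside components, so step 5 rejects.

Suppose $\Gamma$ is connected. Then step 2 never rejects. To bound the chance of discarding an excursion, sample in advance $9R\ell$ infinite walks from every node, independently of $S$. Split the times $1,\dots,K\ell$ of each walk into $\ell$ segments of length $K$. By Lemma 3 and the Markov property, some segment visits at least $K/(64R)$ nodes, except with probability $2^{-\ell}$. That segment then meets $S$, except with probability $e^{-\ell}$. By a union bound, we may analyze step 4 as if nothing were discarded.

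Condition on $S$, and suppose a batch starts with $c\ge2$ classes. By Lemma 4, each class is merged with another with probability at least $1-1/e$. The expected number of classes after the batch is thus at most
$$c-\tfrac12(1-1/e)\,c\le0.7c.$$
So the expectation of $c\,\mathbf 1[c\ge2]$ is multiplied by at most $0.7$ in each batch. More than one class remains with probability at most $2N\cdot0.7^\ell$.

**Passes and memory.** Step 1 takes $O(\sqrt N)$ passes, checking $\lceil\sqrt N\rceil$ nodes in each.

The rest proceeds in *rounds* of two passes. A round finds the $\Gamma$-neighbors of any stored collection of half-edges, using $O(1)$ words per half-edge. The first pass reads their endpoints. The second finds, for each, the previous and next half-edge with the same endpoint.

We can list $A_k(x)$ in order by breadth-first search, one level per round. Because $\Gamma$ is undirected, level $L_{i+1}$ consists of the neighbors of $L_i$ outside $L_{i-1}\cup L_i$. The round that expands $L_i$ therefore needs only $O(|L_{i-1}|+|L_i|)$ words. We expand $L_i$ only if it is nonempty and $|L_0|+\dots+|L_i|<k$.

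Define the *cost* of a procedure as the number of words it holds, summed over its rounds. This also bounds its number of rounds. The search above has cost $O(k)$. It can return the $i$-th node of $A_k(x)$, test membership in $A_k(x)$, or test whether $|A_k(x)|<k$. So a walk step at scale $k$ has cost $O(k)$. A step that chooses no scale is given one round, at cost $O(1)$.

Divide the work into *threads*. A thread runs either $K/k$ tests of step 2 at scale $k$, one after another, or one excursion. The number of threads is at most some $Q=O(R^2\ell^2\sqrt N)$.

A test thread has cost $O(K)$. The scales of the $K\ell$ potential steps of an excursion are independent, lie in $[0,K]$, and have mean $\log K$, counting no scale as zero. By (1), their sum is $O(K\ell^2)$, except with probability $e^{-\ell}$. We may thus assume that every thread has cost at most $W=O(K\ell^2)$.

Start each thread after an independent uniform delay in $[W]$. All threads then finish within $2W$ rounds. Condition on $S$ and on the threads' own coins. In any fixed round, the amounts of memory held by the threads are independent and lie in $[0,W]$. Each has mean at most one, since it is an average over $W$ delays of terms that sum to at most $W$. By (1), their total is at most $2Q+\ell W$, except with probability $e^{-\ell}$. Take a union bound over the rounds, and abort if a limit is exceeded.

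The landmarks, classes and delays take $O(Q)$ further words. In all, the algorithm uses $p=O(\sqrt N\log^2N)$ passes and
$$s=O(Q+\ell W)=\sqrt N\cdot2^{O(\sqrt{\log N\log\log N})}$$
words.

**The model.** Apply Lemma 1 to the input with $b=2p$, and let the recurrent layer run the algorithm. It needs $O(Q)$ random words at the start and between rounds, which it reads from the current token. With a large enough constant in the word size, each random choice is within $N^{-5}$ of its intended distribution in total variation. This adds at most $1/(2N)$ to the error. The width is $O(p+s)$. ∎

### C.5 Proofs of Theorem 2 and Corollary 1

For bounded $n$, one recurrent layer can store the partition into components. So let $n$ be large in terms of $\epsilon$. In this subsection, set
$$K=\lceil n^{\epsilon/6}\rceil,\qquad w=\lceil K(1+n/\sqrt N)\rceil.$$
Since $N\ge n/2$, we have $w\le n$.

**Residue classes.** Let $\Pi$ be the first $K\lceil\log n\rceil$ primes above $K$. By Chebyshev's bound, each is $O(K\log^2n)$. Let $\mathcal C$ be the family of all residue classes modulo these primes, so that
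$$|\mathcal C|=O(|\Pi|K\log^2n)=O(K^2\log^3n).$$
Two distinct elements of $[n]$ are congruent modulo at most $\log n$ primes. This has two consequences.

- **(P1)** If $U\subseteq[n]$, $|U|<K$ and $u\in[n]\setminus U$, then some class contains $u$ and misses $U$. Indeed, at most $(K-1)\log n<|\Pi|$ primes make $u$ congruent to a member of $U$.
- **(P2)** Every $K$-element subset of $[n]$ meets at least $K|\Pi|-\binom K2\log n\ge K|\Pi|/2$ classes. This is an $\Omega(1/\log^2n)$ fraction of $\mathcal C$.

The model works in stages of four layers. Put $n_0=n$ and $n_{i+1}=\lfloor n_i/\sqrt K\rfloor$. Stage $i$ starts with a graph $G_i$ on $[n_i]$, stored one edge per token, that has as many components as $G$. It either produces $G_{i+1}$ or reaches a verdict. The last token keeps the first verdict, which is the model's answer.

**Layer 1: attention selects a sparse subgraph.** Token $j$ is responsible for the nodes $2j+1$ and $2j+2$, when they lie in $[n_i]$. For each such node $v$ and each $C\in\mathcal C$, it retrieves an edge from $v$ to a node of $C$. If there is none, it records a loop at $v$.

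Each retrieval takes two lookups. In the first, the token holding the edge $(a,b)$ has key $a$ if $b\in C$, and key $0$ otherwise. The second exchanges the roles of $a$ and $b$. The layer thus uses $4|\mathcal C|$ heads and produces a list $H$ of $|\mathcal C|n_i$ edges.

Let $U_v$ be the set of neighbors retrieved for $v$. If $|U_v|<K$, then $U_v$ contains every neighbor of $v$. Otherwise (P1) would give a class that contains a neighbor but no retrieved neighbor. It follows that *a component of $H$ with fewer than $K$ nodes is a component of $G_i$*.

**Layer 2: attention replays $H$.** Apply Lemma 1 with $\rho=2|\mathcal C|$ and $b=\rho w$. One pass then occupies at most $\lceil n/w\rceil$ tokens.

**Layer 3: recurrence finds a contraction.** For a node $v$, build a set $F(v)$ starting from $\{v\}$. In each of $K-1$ passes, add the smallest node outside the set that has an $H$-neighbor inside it, if there is one. A *sweep* does this for all $v\in[n_i]$, in groups of $w$ nodes. It uses at most $K\lceil n/w\rceil$ passes and $O(Kw)$ words.

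If some $F(v)$ has fewer than $K$ nodes, it is a component of $H$ and hence of $G_i$. The verdict is then "connected" exactly when $|F(v)|=n_i$. This case always occurs when $n_i<K$.

Otherwise all sets $F(v)$ have size $K$, and we choose classes greedily. In each sweep, count for every class how many sets $F(v)$ meet it and miss all previously chosen classes. Choose a class with the largest count. By (P2), after $O(\log^3n)$ sweeps the chosen classes meet every $F(v)$. Since $n_i\ge K$, their union contains
$$O(\log^3n)\cdot(n_i/K+1)\le n_{i+1}$$
elements of $[n_i]$. Add the smallest remaining elements to obtain a set $S$ of size exactly $n_{i+1}$. This set is determined by the chosen classes, so it need not be stored.

A final sweep computes a map $\sigma:[n_i]\to[n_{i+1}]$. If $v\in S$, then $\sigma(v)$ is the rank of $v$ in $S$. Otherwise it is the rank of $\min(F(v)\cap S)$. The layer outputs each group of values at the token where that group's last pass ends. We always run the full number of sweeps and passes, so these positions do not depend on the input.

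The number of tokens used is
$$O(\log^3n)\cdot K\lceil n/w\rceil^2=O(N\log^3n/K)\le N,$$
because $w\le n$ and $n^2/w^2\le N/K^2$. So the computation fits in one scan.

**Layer 4: attention contracts the graph.** With two lookups, each token replaces its edge $(a,b)$ of $G_i$ by $(\sigma(a),\sigma(b))$. The map $\sigma$ is onto, and each of its fibers lies within one component of $G_i$. The resulting graph $G_{i+1}$ therefore has the same number of components.

A verdict is reached within $12/\epsilon+1$ stages. The embeddings and states have dimension $O(|\mathcal C|w)$, and each layer has $O(|\mathcal C|)$ heads. The width is thus
$$O(|\mathcal C|^2w)=O\big(K^5\log^6n\,(1+n/\sqrt N)\big)=O\big(n^\epsilon(1+n/\sqrt N)\big).$$
This proves Theorem 2. ∎

*Proof of Corollary 1.* Use the recurrent layer described in Appendix A. At the end of each gadget that represents a kernel edge, it outputs that edge. At every other position, it outputs a loop at node $1$. The result is an edge list of the kernel with $N=n^2n'\ge n^2$ tokens. Apply Theorem 2. ∎

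## D Comparisons with Other Layer Orders

*Proof of Theorem 3.* Let $u=\lfloor N/10\rfloor$, and let Alice and Bob hold sets $X,Y\subseteq[u]$. Build a graph with a hub and, for each $i\in[u]$, a path $a_ib_ic_id_i$.

- Alice joins $a_i$ to $c_i$ if $i\in X$, and to the hub otherwise.
- Bob joins $d_i$ to $b_i$ if $i\in Y$, and to the hub otherwise.
- The remaining $N-5u$ edges attach new leaves to the hub.

This graph has $n=N-u+1$ nodes, and it is connected exactly when $X\cap Y=\emptyset$. Simulating the model on it therefore takes $\Omega(N)$ bits of communication. The random features serve as public coins.

(a) Put Alice's edges in the first half of the list and Bob's in the second. Each player simulates one half. A recurrent layer costs one state, that is, $O(m\log N)$ bits.

If the last layer is attention, only its output at the last token matters. We may assume $m\le N$. Bob sends that token's queries. Each of the at most $m$ head output coordinates has the form $(\alpha+\alpha')/(\gamma+\gamma')$. Here Alice knows the partial softmax sums $\alpha,\gamma$, and Bob knows $\alpha',\gamma'$.

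The players find the rounded value by binary search. Each step compares $\alpha-\tau\gamma$ with $\tau\gamma'-\alpha'$ for a public threshold $\tau$. Given the coins and the messages so far, each side has at most $2^u$ possible values. It suffices to compare their ranks among all these values, which takes $\operatorname{polylog}N$ bits with error $N^{-3}$. The total communication is $\tilde O(Lm)$ and the added error is $o(1)$. Hence $Lm=\tilde\Omega(N)$.

(b) We may assume $m\le\sqrt N$. Let $J=\lceil N/b\rceil$ and $h=\lfloor J/2\rfloor\ge J/3$. After the replay, token $t$ depends only on its own edge, on block $t\bmod J$, and on public coins.

Place Alice's edges at positions $t<hb$ with $t\bmod J<h$. There are at least $h^2b/J\ge N/9$ such positions. Place Bob's edges at the mirror positions $Jb-1-t$, of which fewer than $b$ lie beyond the end of the list. For large $N$, each player has room for $u$ edges. Every position of Bob has both its block index and its residue modulo $J$ at least $h$.

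Alice can therefore compute every token with $t\bmod J<h$, and Bob can compute all the others. Ownership changes $O(N/J)=O(m)$ times along the sequence, and each change costs one state per recurrent layer. The total communication is $O(Lm^2\log N)$, so $Lm^2=\tilde\Omega(N)$. ∎
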